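# Half a Nat per Evaluation: The Efficiency Limit of Evolution Strategies on Random Low-Rank Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of evolution strategies (ES) for fine-tuning attribute their progress to a low effective dimension $d$, but leave open how much a better derivative-free method could gain. We determine this, including the leading constant, for a Gaussian least-squares reward of rank $d$ in $D$ dimensions, as $d\to\infty$. With high probability, no adaptive algorithm with $Q\le d^{1.01}$ exact evaluations reduces the reward gap by a factor better than $(1-o(1))e^{-Q/d}$. The bound extends to a closed-form frontier between budget, gap, and parameter displacement. When $D/d\to\infty$, Z-score-normalized ES with small perturbations, a scheduled step size, and population $1\ll N\ll d$ attains this frontier at every fixed target. With $N=30$, it asymptotically needs less than 5.3% more evaluations than the best algorithm. The lower bound follows from a Wilks-type inequality: $Q\le 2d^{1.01}$ adaptive exact linear measurements of a Wishart matrix with $d$ degrees of freedom, possibly singular, support a log-likelihood ratio of at most $Q/2+O(d^{0.99})$ with high probability.

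## 1 Introduction

ES can fine-tune language models with populations of about thirty [Qiu et al., 2026], at the price of a large parameter displacement that accompanies forgetting [Abdi et al., 2026]. Yokoi and Sato [2026] explain both observations by splitting the parameters into a $d$-dimensional effective subspace and a neutral complement. They obtain a noise baseline proportional to $d/N$, an optimality property of Z-scores among fitness shapings, and qualitative advice on spending an evaluation budget.

These results concern one family of updates, so three questions remain. (a) *Progress*: could a method that remembers every exact reward, or learns the effective subspace, converge faster? (b) *Displacement*: could it make the same progress while moving less? (c) *Allocation*: which use of a fixed budget is optimal?

The answers are not apparent even for a perfectly conditioned quadratic. If its effective subspace and curvature were known, $d+1$ evaluations would locate a maximizer exactly. We show that hiding the subspace removes this advantage, and that ES is then optimal up to the leading constant.

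We make three contributions.

**(C1) A bound on adaptive measurements.** Up to an additive $O(d^{0.99})$, each of $Q\le2d^{1.01}$ exact linear measurements of a Wishart matrix contributes at most half a nat to the likelihood-ratio statistic (Theorem 4.1).

**(C2) A lower bound for all algorithms.** On Gaussian rank-$d$ least squares, with $Q\le d^{1.01}$, we bound the achievable pairs of reward gap and displacement (Theorem 4.2).

**(C3) Optimality of Z-score ES.** For $D/d\to\infty$ and small perturbations, a step-size schedule derived from a Brownian bridge attains that bound (Theorem 4.3). Relative gap $\varepsilon\in[e^{-d^{0.01}},1/2]$ costs $(1+o(1))\,d\log(1/\varepsilon)$ evaluations (Corollary 4.4).

## 2 Related Work

**Rates of ES.** The rate $1/d$ per evaluation on a sphere is classical for optimally weighted recombination [Arnold, 2006, Akimoto et al., 2016] and random line search [Stich et al., 2013]. Our upper bound uses the same one-step calculation. Classical lower bounds restrict the algorithm to comparisons [Teytaud and Gelly, 2006] or to isotropic sampling [Jägersküpper, 2008]. Hoy et al. [2026] analyze the random-walk displacement of ES.

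**Lower bounds with exact values.** Kerger [2026] and Zhang et al. [2026] treat nonsmooth convex functions. Peng et al. [2026] treat stationary points under a curvature-trace bound. The closest work is Dorn et al. [2026], who determine the complexity of smooth quadratics up to constants, using a nonsingular Wishart prior. They also prove a bound of order $d\log(1/\varepsilon)$ on nonquadratic functions, with a coefficient that vanishes as the condition number tends to one. None of these bounds identifies a leading constant. Our instance is a singular quadratic whose condition number on its range tends to one.

The Wishart conditioning of Braverman et al. [2020] reveals a whole vector per query. Revealing our residual vector would solve the problem in $d+1$ queries, so that route cannot give our bound.

**Techniques.** We adapt maximum-determinant covariance fitting [Dempster, 1972], saddlepoint tilting [Barndorff-Nielsen and Cox, 1979], a change of metric in the spirit of Forster [2002], and the Gaussian-shift proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [1986]. Barvinok and Rudelson [2022] study Fourier integrals of fixed quadratic systems under a condition on $\sum_i M_i^2$, a matrix that also controls our estimates. Our schedule is suggested by the minimum-entropy drift of Föllmer [1985].

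## 3 Formulation and Modeling

### 3.1 Problem Setting

Let $b\in\mathbb R^d$ and $B\in\mathbb R^{d\times D}$ have independent standard normal entries. The reward is $R=-V/2$, where

$$V(\theta)=\|b+B\theta\|^2/d,\qquad V_0=V(0).$$

An algorithm evaluates $V$ exactly at $Q$ points and outputs $\hat\theta$. The points and the output are arbitrary Borel functions of earlier values and an independent seed. Probabilities include the draw of $(b,B)$.

When $D/d\to\infty$, we have $\|BB^\top/D-I\|_{\rm op}\to0$ and $V_0\to1$ in probability. The effective subspace is then the row space of $B$, and the curvature on it is asymptotically isotropic. The maximizer nearest the initial point $0$ has squared norm $(1+o(1))d/D$. A squared displacement of order one with bounded gap is therefore almost entirely neutral.

### 3.2 Z-Score-Normalized ES

Starting at $\theta_0=0$, ES draws independent $\epsilon_1,\dots,\epsilon_N\sim\mathcal N(0,I_D)$ at each iteration and sets

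$$\theta_{j+1}=\theta_j+\frac{\eta_j}{\sqrt N}\sum_{i=1}^Nw_i\epsilon_i. \tag{1}$$

The $w_i$ are the rewards $R(\theta_j+\sigma\epsilon_i)$, standardized to sample mean zero and mean square one. This is the update of Yokoi and Sato [2026] with $\alpha_j=\sigma\sqrt N\eta_j$. For a chi variable $\chi_{N-1}$, define

$$\gamma_N=(\mathbb E\chi_{N-1})^2/N,$$

which tends to one as $N\to\infty$.

### 3.3 Measurements and the Likelihood Ratio

Let $A\in\mathbb R^{d\times n}$ be standard Gaussian and $W=A^\top A/d$. A *strategy* adaptively chooses symmetric matrices $M_1,\dots,M_Q$, by Borel rules with an independent seed, and observes $y_t=\operatorname{Tr}(M_tW)$. For $A=[b,B]$, evaluating $V(\theta)$ is the measurement $xx^\top$ with $x=(1,\theta)$. Put

$$\ell(K)=\log\det K-\operatorname{Tr}((K-I)W),\qquad \Phi=\sup\{\ell(K):K\succ0,\ K-I\in\operatorname{span}(M_1,\dots,M_Q)\}.$$

The likelihood ratio for rows drawn from $\mathcal N(0,K^{-1})$ is $e^{d\ell(K)/2}$. Thus $d\Phi/2$ is the largest log-likelihood ratio among the covariance models spanned by the measurements.

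## 4 Theoretical Analysis

### 4.1 Adaptive Measurements

**Theorem 4.1 (Half a nat per measurement).** *There are absolute constants $C,d_0$ such that, for $d\ge d_0$, every $n$, and every strategy with $Q\le2d^{1.01}$ measurements,*

$$\Pr\{d\Phi>Q+Cd^{0.99}\}\le\exp(-d^{0.97}).$$

For a fixed number of fixed, linearly independent measurements, $d\Phi$ tends to $\chi^2_Q$ [Wilks, 1938]. Here the measurements are adaptive and may outnumber the rank of $W$. Their density can then be unbounded: the entries of one row of $W$ are all small whenever a single column of $A$ is short.

The proof (Appendix A) gives the strategy extra measurements on a few such directions. It then bounds the density of the answers by its saddlepoint approximation, and integrates that bound in short epochs.

### 4.2 The Frontier for All Algorithms

Define

$$\mathcal I(v,\Delta)=\sup_{\lambda\ge0}\Big\{\log(1+\lambda\Delta)+\frac{\lambda}{1+\lambda\Delta}-\lambda v\Big\}.$$

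For $0<v<1$ and $\Delta>0$, let $\kappa\in(0,1)$ solve $\kappa^2+\kappa\Delta=v$. The supremum is attained at $1+\lambda\Delta=1/\kappa$, giving

$$\mathcal I(v,\Delta)=\frac{(1-\kappa)^2}{\Delta}+\kappa-1-\log\kappa. \tag{2}$$

This function decreases in $v$. It also decreases in $\Delta$ up to $\Delta=1-v$, where it equals $\log(1/v)$.

**Theorem 4.2 (Budget, gap, and displacement).** *There is an absolute constant $C$ such that the following holds for all sufficiently large $d$, every $D$, and every algorithm with $Q\le d^{1.01}$ evaluations. With probability at least $1-\exp(-d^{0.97})$,*

$$\mathcal I\Big(\frac{V(\hat\theta)}{V_0},\frac{\|\hat\theta\|^2}{V_0}\Big)\le\frac Qd+Cd^{-0.01},\qquad\text{and hence}\qquad V(\hat\theta)\ge V_0\,e^{-Q/d-Cd^{-0.01}}.$$

The proof is in Appendix B. The quantity $d\mathcal I/2$ is also the Chernoff exponent for a blind guess of squared norm $\Delta$ to have gap at most $v$, given $V_0=1$. In this sense, an evaluation is worth at most a factor $\sqrt e$ in the number of blind guesses.

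### 4.3 Application: Optimal Budget Allocation

Fix $v\in(0,1)$ and $\Delta>0$, and put $\Lambda=\Delta/(1-\kappa)$. For $t\in[0,\Delta]$, define

$$\bar v(t)=\Big(1-\frac t\Lambda\Big)^2+t\Big(1-\frac t\Lambda\Big),\qquad \beta(t)=\int_0^t\frac{\bar v(u)}{(\Lambda-u)^2}\,du,\qquad a(\beta(t))=\frac{\Lambda-t}{\sqrt{\bar v(t)}}.$$

The function $\bar v$ is the mean square of a Brownian bridge from $1$ to $0$ on $[0,\Lambda]$. The schedule is

$$\tau=\gamma_NN/d,\qquad \eta_j=a(j\tau)\sqrt{\tau/D},\qquad T=\lfloor\mathcal I(v,\Delta)/\tau\rfloor. \tag{3}$$

**Theorem 4.3 (ES attains the frontier).** *Fix $v\in(0,1)$ and $\Delta>0$. Let $d\to\infty$ with $D/d\to\infty$ and $2\le N=o(d)$, and take $\sigma>0$ sufficiently small in terms of these parameters. Then ES with schedule (3) uses $(1+o(1))\,d\,\mathcal I(v,\Delta)/\gamma_N$ evaluations, and*

$$V(\theta_T)/V_0\to v,\qquad\|\theta_T\|^2/V_0\to\Delta\qquad\text{in probability}.$$

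**Corollary 4.4 (Exact query complexity).** *Let $d\to\infty$, $D/d\to\infty$, and $e^{-d^{0.01}}\le\varepsilon\le1/2$. The least budget with which an algorithm achieves $V(\hat\theta)\le\varepsilon V_0$ with probability $2/3$ is $(1+o(1))\,d\log(1/\varepsilon)$. ES with small $\sigma$ and an adaptive step size attains it.*

Both are proved in Appendix C.

## 5 Numerical Illustration

The following values come from the formulas above; we report no experiments.

Table 1: **Asymptotic cost of scheduled ES relative to the best algorithm.**

| $N$ | 8 | 15 | 30 | 60 | 120 |
|---|---|---|---|---|---|
| $1/\gamma_N$ | 1.227 | 1.110 | 1.052 | 1.026 | 1.013 |

Table 2: **Optimal budget for halving the gap.**

| Squared displacement $\Delta$ | 0.5 | 0.25 | 0.1 | 0.05 |
|---|---|---|---|---|
| $Q/d=\mathcal I(1/2,\Delta)$ | 0.693 | 0.778 | 1.240 | 2.080 |

## 6 Discussion

**Progress.** On this model, covariance adaptation, surrogate fitting, momentum, and reuse of old samples cannot improve the leading constant within our budget range. The lower bound also survives clipping the reward or adding a known ridge penalty, since an algorithm can simulate either change.

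**Displacement and allocation.** Formula (2) gives the exact price of reducing displacement. The remaining large gain comes from scheduling. With a constant step $a$, the limiting gap solves $\dot V=a^2-2a\sqrt V$ in time $\gamma_NQ/d$ (Appendix C). In that equation, reaching $v$ requires $a<2\sqrt v$ and hence time at least $(1-\sqrt v)/(2\sqrt v)$. The optimal schedule needs only $\log(1/v)$.

**Limitations.** The results are asymptotic and concern a random, well-conditioned quadratic. They do not show that ES is optimal on a language model or on a general spectrum. The exponent $1.01$ is not optimized. Some cap on $Q$ is necessary, because interpolation on $d$ coordinates solves the problem with $(d+1)(d+2)/2$ evaluations. We leave open whether the same rate is optimal for all $Q=o(d^2)$.

## 7 Conclusion

For random low-rank least squares with $D\gg d$, the best possible trade-off between evaluations, reward gap, and displacement at a fixed target is given by (2). Scheduled Z-score ES with small perturbations reaches it up to the factor $1/\gamma_N$.

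## A Proof of Theorem 4.1

### A.1 Reduction and Notation

Throughout, $d$ is large and $c,C$ denote positive absolute constants that may change between occurrences. Set

$$\delta=d^{-0.04},\quad q=\lceil d^{0.88}\rceil,\quad s=d^{0.74},\quad J=\lceil Q/q\rceil+1,\quad \bar Q=Jq.$$

Then $Q+q\le\bar Q\le Q+2q\le3d^{1.01}$, $\bar Qs\le q^2$, and $q\le2\delta^3d$. Append zero queries so that the strategy has $\bar Q$ queries. The statistic $\Phi$ still refers to the first $Q$.

**Lemma A.1 (Reduction).** *It suffices to consider deterministic strategies whose queries take countably many values and have the following property:*

(P) *On every run, every nontrivial linear combination of the queries is definite on some subspace of dimension $\bar Q+1$.*

*Proof.* Fix the seed. By the theorems of Lusin and Tietze, each query map agrees with a continuous map outside a set of arbitrarily small probability under the law of its argument. Hence a continuous strategy reproduces the run with probability arbitrarily close to one.

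Given a continuous strategy, append $\bar Q$ blocks of $\bar Q+1$ Gaussian columns to $A$. For an integer $\nu$, round the entries of the $t$-th query to multiples of $1/\nu$, and add $1/\nu$ times the projection onto the $t$-th new block. The resulting strategy has both properties.

As $\nu\to\infty$, its queries and answers converge for every $A$. The statistic $\Phi$ is a supremum of functions $\log\det(I+\sum c_tM_t)-\sum c_ty_t$, taken to be $-\infty$ off the positive-definite cone. It is therefore lower semicontinuous, and Fatou's lemma transfers the bound. ∎

For $\Sigma\succ0$, put $\langle M,M'\rangle_\Sigma=\operatorname{Tr}(M\Sigma M'\Sigma)$. For a linearly independent list $(M_t)$ spanning $\mathcal M$, define

$$F(\Sigma)=\tfrac12\log\det\big(\langle M_t,M_u\rangle_\Sigma\big)_{t,u},\qquad S_\Sigma(\mathcal M)=\sum_i(\Sigma^{1/2}E_i\Sigma^{1/2})^2,$$

where $(E_i)$ is any $\Sigma$-orthonormal basis of $\mathcal M$. Differences of $F$ depend only on $\mathcal M$. The matrix $S_\Sigma(\mathcal M)$ is positive semidefinite, increases with $\mathcal M$, and has trace $\dim\mathcal M$.

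Let

$$\operatorname{Div}(\Sigma\|\Sigma_0)=\operatorname{Tr}(\Sigma_0^{-1}\Sigma)-n-\log\det(\Sigma_0^{-1}\Sigma),\qquad h(x)=x-\log(1+x).$$

The function $h(x)/x^2=\int_0^1t(1+tx)^{-1}dt$ is decreasing. Therefore, for symmetric $E$ with $I+E\succ0$,

$$h(\|E\|_F)\le\operatorname{Div}(I+E\|I)\le h(-\|E\|_F), \tag{4}$$

where the upper bound requires $\|E\|_F<1$.

For a subspace $H\subset\mathbb R^n$, let $\operatorname{Sym}(H)=\operatorname{span}\{xx^\top:x\in H\}$. *Whitening at $\Sigma$* replaces each query $M$ by $\Sigma^{1/2}M\Sigma^{1/2}$, the subspace $H$ by $\Sigma^{1/2}H$, and $W$ and each covariance $\Gamma$ by $\Sigma^{-1/2}W\Sigma^{-1/2}$ and $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. It preserves the answers, $F$, $\operatorname{Div}$, and the spectrum of $S_\Gamma$.

### A.2 Balancing

Call a pair $(\mathcal A,H)$ *$\kappa$-balanced at $\Sigma$* if some $\Gamma\succ0$ satisfies

$$\Gamma\prec\kappa\Sigma,\qquad x^\top\Gamma^{-1}x<\kappa\,x^\top\Sigma^{-1}x\quad(0\ne x\in H^\perp),\qquad S_\Gamma(\mathcal A)\preceq sI.$$

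This condition is open in $(\Sigma,H)$, is invariant under whitening, and persists when $H$ grows.

**Lemma A.2 (Few directions suffice).** *Let $\mathcal A$ be spanned by at most $\bar Q$ queries satisfying (P). For every $\Sigma\succ0$, there is a subspace $H$, spanned by at most $2\bar Q/s$ rational vectors, such that $(\mathcal A,H)$ is 3-balanced at $\Sigma$.*

*Proof.* Whiten so that $\Sigma=I$. We minimize $F(\Gamma)+s\operatorname{Div}(\Gamma\|I)$, where $F$ belongs to a basis of $\mathcal A$.

To see that a minimizer exists, let $\gamma$ be the $(\bar Q+1)$-th smallest eigenvalue of $\Gamma$. By (P), a nonzero $M\in\mathcal A$ has nonzero compression to every subspace of codimension $\bar Q$. Compactness gives $\|M\|_\Gamma\ge c_{\mathcal A}\gamma\|M\|_F$. Thus

$$F(\Gamma)\ge-\bar Q\log^+(1/\gamma)-C_{\mathcal A},\qquad \operatorname{Div}(\Gamma\|I)\ge(\bar Q+1)(\log^+(1/\gamma)-1).$$

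The objective is therefore at least $\operatorname{Div}(\Gamma\|I)/(\bar Q+1)$ minus a constant, so it is coercive.

At a minimizer, differentiate along $\Gamma^{1/2}(I+tX)\Gamma^{1/2}$ for arbitrary symmetric $X$. This gives

$$S_\Gamma(\mathcal A)=s(I-\Gamma).$$

Hence $\Gamma\preceq I$, $S_\Gamma(\mathcal A)\preceq sI$, and $\operatorname{Tr}(I-\Gamma)\le\bar Q/s$. Let $H$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $1/2$. It has the required dimension and balance. Openness allows a rational approximation in the original coordinates. ∎

Call $(\mathcal A,H,\mathcal M)$ *admissible at $\Sigma$* if $(\mathcal A,H)$ is 4-balanced at $\Sigma$ and

$$\mathcal A+\operatorname{Sym}(H)\subset\mathcal M,\qquad \dim\mathcal M\le\min\{\bar Q,\dim\mathcal A+3q\},\qquad k:=\dim H\le d^{0.41}.$$

### A.3 Stability of the Jacobian

**Lemma A.3.** *Let $(\mathcal A,H,\mathcal M)$ be admissible at $I$. Suppose $\Sigma$ agrees with $I$ as a quadratic form on $H$, and $\rho=\|\Sigma-I\|_F\le1/10$. Then, for any basis of $\mathcal M$,*

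$$F(\Sigma)\ge F(I)-Cq\rho.$$

*Proof.* Choose a Frobenius-orthonormal basis $(E_i)$ of $\mathcal A$, and let $x\in H^\perp$ be a unit vector. Bessel's inequality gives $\sum_i\|P_HE_ix\|^2\le k$. Balance gives $\|P_{H^\perp}Mx\|^2\le4\|\Gamma^{1/2}Mx\|^2$ for every $M$.

The quadratic form $M\mapsto\|\Gamma^{1/2}Mx\|^2$ on $\mathcal A$ has trace at most $s\,x^\top\Gamma^{-1}x\le4s$ in the $\Gamma$-norm. Since $\|M\|_\Gamma\le4\|M\|_F$, its trace in the Frobenius norm is at most $64s$. Thus

$$\sum_i\|E_ix\|^2\le k+256s\le Cs. \tag{5}$$

In the decomposition $H\oplus H^\perp$, write

$$\Sigma=\begin{pmatrix}I&X\\X^\top&Y\end{pmatrix}=G^\top G,\qquad G=\begin{pmatrix}I&X\\0&(Y-X^\top X)^{1/2}\end{pmatrix}.$$

The rows of $G-I$ lie in $H^\perp$, and $\|G-I\|_F\le3\rho$. Also $\|M\|_\Sigma=\|GMG^\top\|_F$ and $\|GMG^\top-M\|_F\le3\|(G-I)M\|_F$. By (5),

$$\sum_i(\|E_i\|_\Sigma-1)^2\le Cs\rho^2.$$

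We may choose the $E_i$ to be $\Sigma$-orthogonal as well. Their contribution to $F(\Sigma)-F(I)$ is then

$$\sum_i\log\|E_i\|_\Sigma\ge-C\sqrt{\bar Qs}\,\rho\ge-Cq\rho.$$

Each of the at most $3q$ remaining Gram–Schmidt lengths changes by a factor at least $1-\rho$. ∎

### A.4 A Saddlepoint Bound on the Density

Let $(\mathcal A,H,\mathcal M)$ be admissible at $I$. Let $\mathcal M'$, of dimension $m'$, consist of the elements of $\mathcal M$ of the form

$$M=\begin{pmatrix}0&X\\X^\top&L\end{pmatrix}\quad\text{on }H\oplus H^\perp.$$

Then $\mathcal M=\operatorname{Sym}(H)\oplus\mathcal M'$ orthogonally. Put

$$\psi(L)=\log\det(I+L^2),\qquad U(M)=\psi(L)+2\operatorname{Tr}\big(X(I+L^2)^{-1}X^\top\big).$$

**Lemma A.4 (Fourier integral).** *With Lebesgue measure induced by the Frobenius norm,*

$$\int_{\mathcal M'}e^{-(1-\delta)dU(M)/4}\,dM\le2e^{C\delta m'}(4\pi/d)^{m'/2}.$$

*Proof.* We construct a sub-probability density that dominates a multiple of the integrand. It first guesses $L$ in operator norm, and then uses a Gaussian centered at the guess. Write $\sigma_i(\cdot)$ for singular values. Let $\mathcal T_a$ delete the eigenvalues of modulus at most $a$.

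**Step 1: $\psi(M)\le2U(M)$.** Set $Y=X(I+L^2)^{-1/2}$. A Schur complement gives

$$\det(I+iM)=\det(I+L^2)\det\big((I-iL)^{-1}+Y^\top Y\big).$$

If $Z$ is a contraction and $P\succeq0$, then $(I+P)^{-1/2}(Z+P)(I+P)^{-1/2}$ is a contraction by Cauchy–Schwarz. The last determinant therefore has modulus at most $\det(I+Y^\top Y)\le e^{\|Y\|_F^2}$. Since $\psi(M)=2\log|\det(I+iM)|$, the claim follows.

**Step 2: a random guess.** We construct a random symmetric $\hat L$, with a law not depending on $M$, such that for every $M\in\mathcal M'$,

$$\Pr\{\|\hat L-L\|_{\rm op}\le\delta\}\ge\tfrac12e^{-C\delta dU(M)}. \tag{6}$$

Let $\Gamma$ witness balance, and let $\Pi$ project orthogonally onto $\mathcal N=\Gamma^{1/2}\mathcal M\Gamma^{1/2}$. We have $\|S_\Gamma(\mathcal M)\|_F\le\sqrt{\bar Qs}+3q\le4q$. For a standard Gaussian $Z$ in $\mathcal N$, Wick's formula and Cauchy–Schwarz give

$$\mathbb E\operatorname{Tr}Z^4\le3\|S_\Gamma(\mathcal M)\|_F^2\le48q^2.$$

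Thus $\Pr\{\|Z\|_{\rm op}\le\omega\}\ge1/2$ for $\omega=4\sqrt q$. Shifting the Gaussian density and applying Jensen's inequality on this symmetric event gives

$$\Pr\{\|Z+E\|_{\rm op}\le\omega\}\ge\tfrac12e^{-\|E\|_F^2/2}\qquad(E\in\mathcal N). \tag{7}$$

We also use a thresholding estimate. For symmetric $G,G'$ with $\|G'-G\|_{\rm op}\le a$,

$$\|\mathcal T_{2a}G'-G\|_F^2\le18\sum_i\min\{\sigma_i(G)^2,a^2\}. \tag{8}$$

Indeed, $\mathcal T_{2a}G'$ has rank at most $r=\#\{i:\sigma_i(G)>a\}$. The first $2r$ singular values of the difference are at most $3a$. Its $(2r+i)$-th singular value is at most $\sigma_{r+i}(G)$.

Put $a_j=2^j\delta/4$. Draw $j_*\ge0$ with probability $2^{-j_*-1}$ and set $G_{j_*}=0$. For $j=j_*-1,\dots,0$, set

$$G_j=\Pi\mathcal T_{2a_{j+1}}G_{j+1}+(a_j/\omega)Z_j,$$

where the $Z_j$ are independent copies of $Z$.

Fix a target $G=\Gamma^{1/2}M\Gamma^{1/2}$. Consider the event that $j_*$ is the least index with $\|G\|_{\rm op}\le a_{j_*}$. If $\|G_{j+1}-G\|_{\rm op}\le a_{j+1}$, then (7) and (8) show that $\|G_j-G\|_{\rm op}\le a_j$ has conditional probability at least

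$$\tfrac12\exp\Big(-36\omega^2\sum_i\min\{\sigma_i(G)^2/a_{j+1}^2,1\}\Big).$$

Now $\sum_{j\ge0}\min\{4^{-j}x,1\}\le C\log(1+x)$, and the least index above is at most $C\psi(G/a_0)$. Multiplying the probabilities gives

$$\Pr\{\|G_0-G\|_{\rm op}\le a_0\}\ge\tfrac12e^{-Cq\psi(G/a_0)}.$$

Since $\sigma_i(G)\le4\sigma_i(M)$, Step 1 yields $q\psi(G/a_0)\le Cq\delta^{-2}\psi(M)\le C\delta dU(M)$.

Let $\hat L$ be the $H^\perp$ block of $\Gamma^{-1/2}G_0\Gamma^{-1/2}$. Balance gives $\|\hat L-L\|_{\rm op}\le4\|G_0-G\|_{\rm op}$, which proves (6).

**Step 3: a Gaussian centered at the guess.** Write $\tilde L=\mathcal T_{\sqrt\delta}\hat L=\hat LP$, where $P$ is the corresponding spectral projection. Define

$$\tilde U(M)=\|L-\tilde L\|_F^2+2\operatorname{Tr}\big(X(I+\tilde L^2)^{-1}X^\top\big).$$

On the event in (6), we claim that

$$\tilde U(M)\le(1+C\delta)U(M),\qquad\psi(\tilde L)\le4\psi(L). \tag{9}$$

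The second bound holds because $\sigma_i(\tilde L)\le2\sigma_i(L)$. For the first, use the orthogonal decomposition

$$L-\tilde L=(L-\hat L)P+L(I-P).$$

We have $\operatorname{rank}P\le\#\{i:\sigma_i(L)>\sqrt\delta/2\}\le5\psi(L)/\delta$. The first term therefore has squared Frobenius norm at most $5\delta\psi(L)$. The second has operator norm at most $2\sqrt\delta$, so its squared Frobenius norm is at most

$$\sum_i\min\{\sigma_i(L)^2,4\delta\}\le(1+4\delta)\psi(L).$$

Finally, the triangle inequality for $\|(I+iL)x\|$ gives $I+L^2\preceq(1+\delta)^2(I+\hat L^2)\preceq(1+\delta)^3(I+\tilde L^2)$. Inverting proves (9).

The function $\tilde U$ is a nonnegative quadratic polynomial. On the space of all pairs $(X,L)$, with squared norm $2\|X\|_F^2+\|L\|_F^2$, its quadratic part has eigenvalues in $(0,1]$ with product $e^{-k\psi(\tilde L)}$. By interlacing, its determinant on $\mathcal M'$ is at least this product. Hence, for every $d'>0$,

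$$\int_{\mathcal M'}(d'/4\pi)^{m'/2}\exp\big(-k\psi(\tilde L)/2-d'\tilde U(M)/4\big)\,dM\le1.$$

Average over the guess, and use (6), (9), and $k\le\delta d$. This gives

$$\int_{\mathcal M'}\exp\big(-[C\delta d+(1+C\delta)d'/4]\,U(M)\big)\,dM\le2(4\pi/d')^{m'/2}.$$

Take $d'=(1-C'\delta)d$ with $C'$ a sufficiently large constant. ∎

**Lemma A.5 (Density bound).** *Fix $\mathcal A$, $H$, and a basis $M_1,\dots,M_m$ of $\mathcal M\supset\operatorname{Sym}(H)$, and let $y_t=\operatorname{Tr}(M_tW)$. Let $\mathcal K(y)$ consist of the matrices $K\succ0$ such that $K-I\in\mathcal M$, the triple is admissible at $K^{-1}$, and $W\succ(1-\delta)K^{-1}$ as forms on $H$. On $\{y:\mathcal K(y)\ne\emptyset\}$, the law of $y$ has a density at most*

$$\inf_{K\in\mathcal K(y)}(d/4\pi)^{m/2}\exp\Big(-\frac d2\ell(K)-F(K^{-1})+Cd^{0.97}\Big).$$

Both $\ell(K)$ and the restriction of $W$ to $H$ are functions of $y$.

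*Proof.* First take $K=I$ and a Frobenius-orthonormal basis adapted to $\operatorname{Sym}(H)\oplus\mathcal M'$. The block $W_H$ has density

$$\frac{(d/2)^{dk/2}}{\Gamma_k(d/2)}(\det W_H)^{(d-k-1)/2}e^{-d\operatorname{Tr}W_H/2}$$

in its entries, where $\Gamma_k$ is the multivariate gamma function. On $W_H\succeq I/2$, Stirling's formula bounds this by $d^{Ck^2}\le e^{Cd^{0.97}}$.

Condition on the restriction of $A$ to $H$. For $M\in\mathcal M'$, Gaussian integration row by row gives

$$\big|\mathbb E\,e^{i(d/2)\operatorname{Tr}(MW)}\big|=\exp\Big(-\frac d4\psi(L)-\frac d2\operatorname{Tr}\big(W_HX(I+L^2)^{-1}X^\top\big)\Big).$$

If $W_H\succ(1-\delta)I$, this is at most $e^{-(1-\delta)dU(M)/4}$. By Fourier inversion and Lemma A.4, the remaining coordinates have conditional density at most

$$(d/4\pi)^{m'}\cdot2e^{C\delta m'}(4\pi/d)^{m'/2}.$$

Since $\delta m'\le3d^{0.97}$, this proves the bound in this case.

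For general $K$, draw the rows from $\mathcal N(0,K^{-1})$ and whiten. Passing from orthonormal coordinates to $y$ divides the density by $e^{F(K^{-1})}$. Returning to the original law divides it by $e^{d\ell(K)/2}$.

The conditions on $K$ are open and the bound is continuous in $K$. Applying it to a countable dense set of matrices $K$ gives the infimum. ∎

### A.5 Integration over Epochs

**The augmented strategy.** We run $J$ epochs, each asking exactly $q$ new linearly independent measurements. A query in the span of earlier ones is answered by linearity and is not counted.

After epoch $j$, let $\mathcal A_j$ be the span of the original strategy's queries so far. Let $\mathcal M_j=\mathcal A_j+\operatorname{Sym}(H_j)$ be the span of all measurements. Start with zero spaces at indices $0$ and $-1$, and with $\Sigma_0=\Sigma_{-1}=I$. Epoch $j$ has three steps.

1. Use Lemma A.2 to enlarge $H_{j-1}$ to $H_j$, so that $(\mathcal A_{j-1},H_j)$ is 3-balanced at $\Sigma_{j-1}$. Take the first suitable rational subspace in a fixed enumeration. Measure $\operatorname{Sym}(H_j)$, and then run the original strategy until $\dim\mathcal M_j=jq$.

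2. Orthogonalize each new measurement $M_t$ against all earlier ones in $\langle\cdot,\cdot\rangle_{\Sigma_{j-1}}$. Let $u_t$ be the residual length and $E_t$ the unit residual. Put $z_t=\operatorname{Tr}(E_t(W-\Sigma_{j-1}))$. Collect these values in $z^{(j)}\in\mathbb R^q$, and set $r_j=\|z^{(j)}\|$ and $\rho_j=\min\{r_j,r_*\}$, where $r_*=1/20$.

3. Let $\Sigma_j$ minimize $\operatorname{Div}(\Sigma\|\Sigma_{j-1})$ subject to
$$\operatorname{Tr}(M(\Sigma-\Sigma_{j-1}))=(\rho_j/r_j)\operatorname{Tr}(M(W-\Sigma_{j-1}))\qquad(M\in\mathcal M_j),$$
with $0/0=1$. Halt if $r_j>r_*$.

We have $\dim H_j\le2J\bar Q/s\le d^{0.41}$, so $\dim\operatorname{Sym}(H_j)\le q$ and Step 1 fits in an epoch. If the procedure never halts, $\dim\mathcal A_J\ge\bar Q-q\ge Q$, so all $Q$ original queries have been asked. Every step is a Borel function of the answers, defined for arbitrary real answers. Until a halt, $\Sigma_j$ reproduces all answers on $\mathcal M_j$.

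**One epoch.** Whiten at $\Sigma_{j-1}$. The feasible set in Step 3 has Frobenius distance exactly $\rho_j$ from $I$, attained at $I+(\rho_j/r_j)\sum z_tE_t\succ0$. By coercivity and strict convexity, the minimizer exists and is unique. By (4), $D_j=\operatorname{Div}(\Sigma_j\|\Sigma_{j-1})$ satisfies

$$h(\rho_j)\le D_j\le h(-\rho_j),\qquad\|\Sigma_j-I\|_F\le2\rho_j\le1/10. \tag{10}$$

The Lagrange condition says $\Sigma_j^{-1}-\Sigma_{j-1}^{-1}\in\mathcal M_j$. Thus, in the original coordinates, $\Sigma_j^{-1}-I\in\mathcal M_j$.

In the whitened coordinates, put $K=\Sigma_j^{-1}$ and $e_j=\log\det K-\operatorname{Tr}(K-I)\le0$. Then $D_j=e_j-\operatorname{Tr}((K-I)(\Sigma_j-I))$. The constraints therefore give

$$\ell(\Sigma_j^{-1})-\ell(\Sigma_{j-1}^{-1})=e_j+\frac{r_j}{\rho_j}(D_j-e_j)\ge g(r_j), \tag{11}$$

where $g(r)=h(r)$ for $r\le r_*$ and $g(r)=(r/r_*)h(r_*)$ otherwise. The increment equals $D_j$ when $r_j\le r_*$.

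The pair $(\mathcal A_{j-2},H_{j-1})$ is 3-balanced at $\Sigma_{j-2}$. By (10) and $3/0.9^2<4$, the triple $(\mathcal A_{j-2},H_{j-1},\mathcal M_j)$ is admissible at both $\Sigma_{j-1}$ and $\Sigma_j$. Both covariances agree with $W$ on $H_{j-1}$, even if epoch $j$ halts.

Let $F_j$ belong to the list of the first $jq$ measurements. Gram–Schmidt and Lemma A.3 give

$$F_j(\Sigma_j)\ge F_j(\Sigma_{j-1})-Cqr_j=F_{j-1}(\Sigma_{j-1})+\sum_{t\text{ in epoch }j}\log u_t-Cqr_j. \tag{12}$$

**The density of the run.** The measurement list and the triple take countably many values, each determined by the answers. Partition the answer space by these values. On each part, the run has the same answers as the fixed list, so Lemma A.5 applies with $K=\Sigma_j^{-1}$.

Summing (11) and (12) over epochs, we find that on the event of reaching epoch $j$, the first $jq$ answers have density at most

$$e^{Cd^{0.97}}\prod_{t\le jq}u_t^{-1}\prod_{i\le j}f(z^{(i)}),\qquad f(z)=(d/4\pi)^{q/2}\exp\Big(-\frac d2g(\|z\|)+Cq\|z\|\Big).$$

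Given the earlier answers, $z_t$ is affine in $y_t$ with slope $1/u_t$. Successive one-dimensional substitutions therefore give, for every Borel $\varphi\ge0$,

$$\mathbb E\big[\varphi(z^{(1)},\dots,z^{(j)});\ \text{epoch }j\text{ is reached}\big]\le e^{Cd^{0.97}}\int\varphi\prod_{i\le j}f(z^{(i)})\,dz. \tag{13}$$

**Two integrals.** For $0\le\lambda\le1/2$,

$$\int_{\|z\|\le r_*}f(z)e^{\lambda dh(-\|z\|)/2}\,dz\le e^{q(\lambda+\lambda^2)/2+C\delta q},\qquad\int_{\|z\|>r_*}f(z)\,dz\le e^{-cd}. \tag{14}$$

On $\|z\|\le\delta$, we have $h(\pm\|z\|)=(1+O(\delta))\|z\|^2/2$. This region contributes at most $e^{C\delta q}(1-\lambda-C\delta)^{-q/2}$, and $-\log(1-\lambda)\le\lambda+\lambda^2$.

For $r\le r_*$, we have $h(r)\ge0.48r^2$ and $h(-r)\le0.53r^2$. Also $q=o(\delta d)$. Hence, where $\|z\|>x$ with $x\in\{\delta,r_*\}$, the relevant integrand is at most $(d/4\pi)^{q/2}e^{-dx\|z\|/20}$. Its integral over that region is at most

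$$e^{-dx^2/40+Cq\log d}\le e^{-dx^2/50},$$

because $q\log d=o(\delta^2d)$. This proves (14).

**Conclusion.** By (13) and (14) with $\lambda=0$, the procedure halts with probability at most $Je^{Cd^{0.97}-cd}$.

If it does not halt, $\Sigma_J$ reproduces all answers. For every $K\succ0$ with $K-I\in\mathcal M_J$,

$$\ell(K)=\operatorname{Div}(\Sigma_J\|I)-\operatorname{Div}(\Sigma_J\|K^{-1}).$$

Consequently

$$\Phi\le\ell(\Sigma_J^{-1})=\sum_jD_j\le\sum_jh(-r_j).$$

Equations (13) and (14), with Markov's inequality, give

$$\Pr\{d\Phi>\bar Q+x,\ \text{no halt}\}\le\exp\big(Cd^{0.97}+\lambda^2\bar Q/2-\lambda x/2\big).$$

Take $\lambda=d^{-0.02}$ and $x=C'd^{0.99}$ with $C'$ large. Since $\bar Q\le Q+2q$, Theorem 4.1 follows. ∎

## B Proof of Theorem 4.2

Let $A=[b,B]$, $x=(1,\hat\theta)$, and $x_0=(1,0)$. Append the measurements $xx^\top$ and $x_0x_0^\top$ to the algorithm. For $\lambda\ge0$, put

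$$K=I+\lambda xx^\top-\frac{\lambda}{1+\lambda\|\hat\theta\|^2}\,x_0x_0^\top.$$

Its lower block is $I+\lambda\hat\theta\hat\theta^\top$, and the Schur complement of that block is $1$. Hence $K\succ0$, and

$$\Phi\ge\ell(K)=\log(1+\lambda\|\hat\theta\|^2)+\frac{\lambda V_0}{1+\lambda\|\hat\theta\|^2}-\lambda V(\hat\theta).$$

Replace $\lambda$ by $\lambda/V_0$, take the supremum, and apply Theorem 4.1. This proves the first inequality.

For $u,\lambda>0$, we have $\log u+\lambda/u\ge1+\log\lambda$. Taking $\lambda=1/v$ gives $\mathcal I(v,\Delta)\ge\log(1/v)$, and $\mathcal I(0,\Delta)=\infty$. This proves the second inequality. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4

**Small perturbations.** Put $p_j=b+B\theta_j$ and $e_j=-B^\top p_j/\|B^\top p_j\|$. As $\sigma\downarrow0$, the weights in (1) converge to the Z-scores of $\langle e_j,\epsilon_i\rangle$. The update therefore converges to

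$$\theta_{j+1}=\theta_j+\eta_j(\chi_je_j+\xi_j), \tag{15}$$

where, given the past, $\chi_j\sim\chi_{N-1}$ and $\xi_j\sim\mathcal N(0,I-e_je_j^\top)$ are independent.

Along (15), the gradients and the sample variances of the projections are almost surely nonzero. For fixed dimensions and horizon, continuity thus gives almost sure convergence of the whole trajectory as $\sigma\downarrow0$. It suffices to analyze (15) and then choose $\sigma$ small enough.

**The gap recursion.** Condition on $(b,B)$ with $\|BB^\top/D-I\|_{\rm op}\le\zeta$ and $|V_0-1|\le\zeta$. This event has probability tending to one for a suitable $\zeta\to0$.

Write $\eta_j=a_j\sqrt{\tau/D}$ and $V_j=V(\theta_j)$. The vector $e_j$ lies in the row space of $B$, and $\langle p_j,B\xi_j\rangle=0$. Expanding the square gives

$$V_{j+1}=V_j+\tau\Big[-2a_j\sqrt{V_j}\,\frac{\chi_j}{\mathbb E\chi_j}(1+O(\zeta))+a_j^2\,\frac{\chi_j^2+\tilde\chi_j^2}{d}(1+O(\zeta))\Big], \tag{16}$$

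where the $\tilde\chi_j\sim\chi_{d-1}$ are independent of one another and of the $\chi_j$.

**Proof of Theorem 4.3.** Direct calculation gives

$$\bar v'=1-\frac{2\bar v}{\Lambda-t},\qquad\bar v(0)=1,\qquad\bar v(\Delta)=v,$$

and

$$\beta(\Delta)=\frac{\Delta}{\Lambda^2}-\frac\Delta\Lambda-\log\Big(1-\frac\Delta\Lambda\Big)=\mathcal I(v,\Delta).$$

In the clock $\beta$, we therefore have $dt/d\beta=a^2$ and $d\bar v/d\beta=a^2-2a\sqrt{\bar v}$.

Stop $V_j$ when it leaves a compact subinterval of $(0,\infty)$ containing the range of $\bar v$ in its interior. Until then, (16) is the Euler scheme for this equation, with Lipschitz drift and two error terms. The first is a martingale with variance $O(T\tau^2)=O(\tau)$. The second has expected total absolute size $O(\zeta+N/d+d^{-1/2})$. Doob's inequality and the discrete Gronwall inequality give uniform convergence in probability to $\bar v$. In particular, $V_T\to v$.

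For the displacement, write $\xi_j=g_j-\langle g_j,e_j\rangle e_j$ with independent standard Gaussian vectors $g_j$. The sum $\sum_j\eta_jg_j$ is Gaussian, and its squared norm converges in probability to

$$\lim D\sum_j\eta_j^2=\int_0^{\mathcal I(v,\Delta)}a(\beta)^2\,d\beta=\Delta.$$

The remaining part of $\theta_T$ has expected norm $O(T\sqrt{\tau N/D})=O(\sqrt{d/D})=o(1)$. Hence $\|\theta_T\|^2\to\Delta$. The number of evaluations is $NT=(1+o(1))\,d\,\mathcal I(v,\Delta)/\gamma_N$. ∎

**Proof of Corollary 4.4.** Theorem 4.2 shows that at least $d\log(1/\varepsilon)-O(d^{0.99})$ evaluations are necessary.

For the upper bound, take $N\to\infty$ with $N=o(d)$, and use $a_j=\sqrt{V_j}$. This costs one extra evaluation per iteration. By (16) and $\log(1+x)\le x$,

$$\log\frac{V_T}{V_0}\le\tau\sum_{j<T}\Big[-2(1-C\zeta)\frac{\chi_j}{\mathbb E\chi_j}+(1+C\zeta)\frac{\chi_j^2+\tilde\chi_j^2}{d}\Big].$$

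The summands are independent, with mean $-1+o(1)$ and bounded variance.

For any fixed $\varepsilon'>0$, take $T=\lceil(1+\varepsilon')\log(1/\varepsilon)/\tau\rceil$, which tends to infinity. Chebyshev's inequality gives $V_T<\varepsilon V_0$ with probability tending to one. The cost is $(N+1)T=(1+\varepsilon'+o(1))\,d\log(1/\varepsilon)$. Letting $\varepsilon'\downarrow0$ completes the proof. ∎
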